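# Finitely Well-Positioned Sets in Arbitrary Normed Spaces

Claude

*Autonomous unpublished manuscript*

Marinacci and Montrucchio showed that, in spaces that are reflexive or have a separable dual, a set is finitely well-positioned exactly when it contains no divergent sequence with weakly null directions. We characterize these sets in every real normed space. One further obstruction appears: a weakly null system of finite sets whose selections have directions uniformly equivalent to the basis of $\ell_1$. The result has a quantitative form with an optimal constant. In B-convex Banach spaces we also bound the number of well-positioned pieces under a finite Helly-type hypothesis. For closed convex sets in Banach spaces we compute this number.

Keywords: Well-positioned sets, plastering property, asymptotic directions, copies of $\ell_1$, B-convexity

2020 Mathematics Subject Classification: 46B20, 52A07, 52A35

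## 1. Introduction

Existence theorems for noncoercive problems often require that the directions of a divergent sequence cannot vanish in the weak limit. Marinacci and Montrucchio [18] related this requirement to a covering property. A subset $C$ of a normed space $V$ is *well-positioned* [1] if, for some $x_0\in V$ and $f\in V^*$,
$$f(x-x_0)\ge\|x-x_0\|\qquad\text{for all }x\in C.$$
It is *finitely well-positioned* if finitely many well-positioned sets cover it.

Write $\hat x=x/\|x\|$ for the direction of $x\ne0$, and call a sequence *divergent* if $\|x_n\|\to\infty$. Let $B_C$ be the set of weak limits of $\{\hat x_n\}$, where $\{x_n\}$ ranges over the divergent sequences in $C$. The main result of [18], Theorem 3.6, states that
$$C\text{ is finitely well-positioned}\iff 0\notin B_C, \tag{1}$$
provided $V$ is reflexive or has a separable dual. It is also observed there that (1) fails in $\ell_1$.

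In this paper we remove the hypothesis on $V$. To do so we replace points by finite sets.

**Definition 1.1.** A *system* in $C$ is a sequence $\{F_n\}$ of nonempty finite subsets of $C\setminus\{0\}$ with $\min_{x\in F_n}\|x\|\to\infty$.

(i) It is *weakly null* if each weak neighborhood of $0$ meets $\{\hat x:x\in F_n\}$ for all large $n$.

(ii) It is an *$\ell_1$-system*, with constant $\lambda>0$, if
$$\Big\|\sum_{n=1}^N t_n\hat x_n\Big\|\ge\lambda\sum_{n=1}^N|t_n|$$
for every $N$, all scalars $t_n$, and every selection $x_n\in F_n$.

Theorem 3.1 shows that, in any normed space, $C$ is finitely well-positioned if and only if $0\notin B_C$ and $C$ contains no weakly null $\ell_1$-system. Theorem 3.2 measures the gap between the two sides of (1) by an inequality whose constant is optimal.

The closest earlier results come from Rosenthal's $\ell_1$ theorem [21] and the work of Bourgain, Fremlin and Talagrand [5]. They describe weak closures of bounded sets by sequences when $\ell_1$ is absent; see Howard [11] and Kalenda [14, Theorem 2.4]. That theory can be used to extend (1) to Banach spaces without $\ell_1$. When (1) fails, it yields an $\ell_1$-sequence of directions. Such a sequence is not an obstruction, since its terms lie in a single well-positioned cone. Our result produces an $\ell_1$-structure that itself accumulates weakly at $0$, and this gives a necessary and sufficient condition. Behrends [4] proved a quantitative form of Rosenthal's theorem. It gives almost weakly Cauchy subsequences, whereas here the position of the limit must also be controlled.

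Section 2 introduces three asymptotic constants. Section 3 proves the two main theorems and determines the exact range of validity of both equivalences in [18, Theorem 3.6]. That theorem gives no bound on the number of pieces, and Section 4 supplies one in B-convex Banach spaces under a finite analogue of its hypothesis. Section 5 treats closed convex sets in Banach spaces and removes reflexivity from a criterion of Adly, Ernst and Théra [1].

## 2. Notation and Preliminaries

All spaces are real and nonzero. We write $B_V$ and $S_V$ for the closed unit ball and the unit sphere of $V$, and $\rightharpoonup$ for weak convergence. The symbol $B_C$ always has the meaning given in the Introduction. For a set $C$ and $\rho>0$, put
$$S_\rho=\{\hat x:x\in C,\ \|x\|\ge\rho\}.$$

For unbounded $C$, define the *plastering constant*
$$a(C)=\sup\Big\{\inf_{u\in S_\rho}\max_{i\le k}f_i(u):\ \rho>0,\ k\ge1,\ f_1,\dots,f_k\in B_{V^*}\Big\}.$$
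For a divergent sequence, put
$$w(\{x_n\})=\sup_{f\in B_{V^*}}\limsup_n f(\hat x_n).$$
Thus $w(\{x_n\})=0$ if and only if $\hat x_n\rightharpoonup0$. Let $s(C)$ be the infimum of $w$ over the divergent sequences in $C$. Let $\lambda(C)$ be the supremum of the constants of the $\ell_1$-systems in $C$, with $\lambda(C)=0$ if there are none.

**Proposition 2.1.**

(i) *A set $C$ is covered by $k$ well-positioned sets if and only if there are $f_1,\dots,f_k\in V^*$ and $m\ge0$ with*
$$\max_{i\le k}f_i(x)\ge\|x\|-m\qquad\text{for all }x\in C. \tag{2}$$

(ii) *This holds if and only if there are $g_1,\dots,g_k\in B_{V^*}$ and $c,\rho>0$ with $\max_i g_i\ge c$ on $S_\rho$. In particular, an unbounded set $C$ is finitely well-positioned if and only if $a(C)>0$.*

(iii) *If $C$ is unbounded, then $0\le a(C)\le s(C)\le1$.*

**Proof.** (i) The case $k=1$ is [18, Proposition 3.1(iii)], and the general case follows by taking unions.

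(ii) If (2) holds, then $\max_i f_i\ge1/2$ on $S_{2m+1}$, and we rescale the $f_i$. Conversely, (2) holds with $f_i=g_i/c$ and $m=\rho(1+1/c)$.

(iii) Suppose $\max_{i\le k}f_i\ge c$ on $S_\rho$, with $f_i\in B_{V^*}$. For each divergent sequence in $C$, some $f_i$ satisfies $f_i(\hat x_n)\ge c$ infinitely often. Hence $a(C)\le s(C)$. The other inequalities are immediate. □

## 3. General Results

We begin with the characterization.

**Theorem 3.1.** *For a subset $C$ of a normed space, the following properties are equivalent:*

(i) *$C$ is finitely well-positioned;*

(ii) *$0\notin B_C$ and $C$ contains no weakly null $\ell_1$-system.*

It is the limiting case of a quantitative alternative. Call a set $E\subseteq V\setminus\{0\}$ *$(n,c)$-low* if, for all $f_1,\dots,f_n\in B_{V^*}$, some $x\in E$ satisfies $\max_i f_i(\hat x)<c$.

**Theorem 3.2.** *Let $C$ be an unbounded subset of a normed space, let $a=a(C)$, and let $\delta\ge0$. At least one of the following holds:*

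(A) *$C$ contains a divergent sequence with $w(\{x_n\})\le a+2\delta$;*

(B) *$C$ contains an $\ell_1$-system $\{F_n\}$, with constant greater than $\delta$, such that each $F_n$ is $(n,a+1/n)$-low.*

*Consequently,*
$$a(C)\le s(C)\le a(C)+2\lambda(C). \tag{3}$$

Example 3.5 will show that the factor $2$ cannot be lowered. We need two lemmas. The first is the usual compactness argument for the countable tightness of the weak topology.

**Lemma 3.3.** *Every $(n,c)$-low set has a finite $(n,c)$-low subset.*

**Proof.** If $E$ is $(n,c)$-low, the weak* open sets $\{(f_1,\dots,f_n):\max_i f_i(\hat x)<c\}$, with $x\in E$, cover the compact set $(B_{V^*})^n$. Take a finite subcover. □

The second lemma is an exhaustion argument of the kind used in [5]. The use of an ultrafilter follows the proofs that separable Rosenthal compacta are bisequential; see Debs [7].

Let $K$ be a compact metrizable space, $\{h_x\}_{x\in D}$ a family of real functions on $K$, and $\mathcal U$ an ultrafilter on $D$. Call $P\subseteq K$ *$\theta$-small* if
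$$A(P,\theta)=\{x\in D:h_x\le\theta\text{ on }P\}\in\mathcal U.$$

**Lemma 3.4.** *If $K$ is not a countable union of $\theta$-small sets, there is a nonempty closed set $Z\subseteq K$ with no nonempty relatively open $\theta$-small subset.*

**Proof.** Let $O$ be the union of all open sets that are countable unions of $\theta$-small sets. Since $K$ has a countable base, $O$ is itself such a countable union. Hence $Z=K\setminus O$ is nonempty.

Suppose $U$ is open and $U\cap Z$ is $\theta$-small. Subsets of $\theta$-small sets are $\theta$-small, and $U\subseteq O\cup(U\cap Z)$. So $U$ is a countable union of $\theta$-small sets. Thus $U\subseteq O$ and $U\cap Z=\emptyset$. □

**Proof of Theorem 3.2.** By the definition of $a$, the set $\{x\in C:\|x\|\ge n\}$ is $(n,a+1/n)$-low. Lemma 3.3 gives a finite subset $G_n$ with the same property. Put $D=\bigcup_nG_n$ and consider the sets
$$\{x\in D:\|x\|\ge\rho\},\qquad\{x\in D:f(\hat x)<a+\varepsilon\}, \tag{4}$$
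where $\rho,\varepsilon>0$ and $f\in B_{V^*}$. Any finitely many of them have a common point in $G_n$ for large $n$. Fix an ultrafilter $\mathcal U$ on $D$ containing all of them. A member of $\mathcal U$ meets every finite intersection of the sets (4). Therefore
$$\text{every member of }\mathcal U\text{ is }(n,a+1/n)\text{-low for every }n. \tag{5}$$

The space $W=\operatorname{span}D$ is separable, so $K=B_{W^*}$ is compact and metrizable in the weak* topology. For $x\in D$, let $h_x(g)=g(\hat x)$, a continuous function on $K$. By (4) and the Hahn–Banach theorem,
$$\{x\in D:h_x(g)<c\}\in\mathcal U\qquad\text{for all }g\in K\text{ and }c>a. \tag{6}$$

*Case 1: for every $\theta>a+2\delta$, the space $K$ is a countable union of $\theta$-small sets.*

Put $\theta_j=a+2\delta+1/j$ and write $K=\bigcup_iP_{ij}$, where $P_{ij}$ is $\theta_j$-small. Enumerate the sets $A(P_{ij},\theta_j)\in\mathcal U$ as $A_1,A_2,\dots$ Choose $x_n\in A_1\cap\dots\cap A_n$ with $\|x_n\|\ge n$.

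Given $f\in B_{V^*}$ and $j$, the restriction $f|_W$ belongs to some $P_{ij}$. Hence $f(\hat x_n)\le\theta_j$ for all large $n$. Since $j$ is arbitrary, (A) holds.

*Case 2: for some $\theta>a+2\delta$, the space $K$ is not such a union.*

Take $Z$ from Lemma 3.4 and fix $c$ with $a<c<\theta-2\delta$. For a nonempty relatively open set $U\subseteq Z$, let
$$D_U=\{x\in D:\ U\cap\{h_x>\theta\}\ne\emptyset\ \text{ and }\ U\cap\{h_x<c\}\ne\emptyset\}.$$
The first condition holds on a member of $\mathcal U$, because $U$ is not $\theta$-small and $\mathcal U$ is an ultrafilter. So does the second, by (6) applied to any point of $U$. Thus $D_U\in\mathcal U$.

We construct the sets $F_n$ together with finite families $\mathcal P_n$ of nonempty relatively open subsets of $Z$. Let $\mathcal P_0=\{Z\}$. Given $\mathcal P_{n-1}$, the set
$$\{x\in D:\|x\|\ge n\}\cap\bigcap_{U\in\mathcal P_{n-1}}D_U$$
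belongs to $\mathcal U$. By (5) and Lemma 3.3, it contains a finite $(n,a+1/n)$-low set $F_n$. Let $\mathcal P_n$ consist of all the sets
$$U\cap\{h_x>\theta\},\qquad U\cap\{h_x<c\}\qquad(U\in\mathcal P_{n-1},\ x\in F_n).$$
They are relatively open, and they are nonempty because $F_n\subseteq D_U$.

We finish with Rosenthal's estimate for independent pairs of sets [21]. Fix $x_n\in F_n$ and scalars $t_n$, for $n\le N$. By construction, there is $g\in Z$ such that $g(\hat x_n)>\theta$ when $t_n\ge0$ and $g(\hat x_n)<c$ when $t_n<0$. There is also $g'\in Z$ with the two requirements interchanged. Therefore
$$2\Big\|\sum_{n\le N}t_n\hat x_n\Big\|\ge(g-g')\Big(\sum_{n\le N}t_n\hat x_n\Big)\ge(\theta-c)\sum_{n\le N}|t_n|.$$
As $(\theta-c)/2>\delta$, (B) holds.

Finally, (B) is impossible for $\delta=\lambda(C)$. Hence (A) holds for this $\delta$, and (3) follows from Proposition 2.1(iii). □

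**Proof of Theorem 3.1.** Both properties hold for bounded sets, so let $C$ be unbounded.

(i) implies (ii). Take $g_i$, $c$ and $\rho$ as in Proposition 2.1(ii). The weak neighborhood $\{\max_i g_i<c\}$ of $0$ misses $S_\rho$. Hence $C$ contains no weakly null system. Taking systems of singletons gives $0\notin B_C$.

(ii) implies (i). Suppose $a(C)=0$ and apply Theorem 3.2 with $\delta=0$. In case (A), $0\in B_C$. In case (B), consider a basic weak neighborhood $\{u:|f_i(u)|<\varepsilon,\ i\le k\}$, with $f_i\in B_{V^*}$. For $n\ge\max\{2k,1/\varepsilon\}$, apply the $(n,1/n)$-lowness of $F_n$ to the functionals $\pm f_i$. This gives $x\in F_n$ whose direction lies in the neighborhood. So the $\ell_1$-system is weakly null. Both cases contradict (ii). □

**Example 3.5.** Fix $0\le\alpha<\beta\le1$. Let $\Omega=\prod_n\{1,\dots,n\}$ and $I=\{(n,i):1\le i\le n\}$. In $V=C(\Omega)\oplus_\infty c_0(I)$, consider the unit vectors
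$$u_{n,i}=\big(\alpha+(\beta-\alpha)1_{\{\omega_n=i\}},\ e_{n,i}\big),$$
and let $C=\{nu_{n,i}:(n,i)\in I\}$. We claim that
$$a(C)=\alpha,\qquad s(C)=\beta,\qquad\lambda(C)=(\beta-\alpha)/2.$$

Evaluation at any point of $\Omega$ gives $a(C)\ge\alpha$. Put $z=(\alpha,0)$. For all signs, $\|\sum_i\pm(u_{n,i}-z)\|\le1$. Hence $\sum_i|f(u_{n,i}-z)|\le1$ for $f\in B_{V^*}$. Given $f_1,\dots,f_k\in B_{V^*}$, averaging over $i$ gives an index with $\max_jf_j(u_{n,i})\le\alpha+k/n$. Thus $a(C)=\alpha$.

The directions of a divergent sequence in $C$ have a subsequence $u_{n_j,i_j}$ with distinct $n_j$. Evaluation at a point with $\omega_{n_j}=i_j$ for all $j$ shows that $s(C)\ge\beta$. An alternating sum of $2k$ such directions has norm at most $\max\{k(\beta-\alpha),1\}$. Hence $\lambda(C)\le(\beta-\alpha)/2$. By (3), both estimates are equalities.

So (3) is sharp for all prescribed values $a(C)<s(C)$ in $[0,1]$. □

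**Remark 3.6.** For $\alpha=0$, this set is not finitely well-positioned, although every divergent sequence in it has a well-positioned subsequence. Therefore no class of obstructing sequences that is closed under passing to subsequences can characterize finite well-positionedness in all spaces.

We can now say exactly when (1) is valid.

**Corollary 3.7.** *For a normed space $V$, the following properties are equivalent:*

(i) *the completion of $V$ contains no isomorphic copy of $\ell_1$;*

(ii) *every unbounded $C\subseteq V$ contains a divergent sequence with $w(\{x_n\})=a(C)$;*

(iii) *the equivalence (1) holds for every $C\subseteq V$.*

**Proof.** Under (i) there are no $\ell_1$-systems, so Theorem 3.2 with $\delta=0$ gives (ii). Proposition 2.1 shows that (ii) implies (iii).

Suppose (i) fails. The completion then contains a bounded sequence with $\|\sum t_ny_n\|\ge\sum|t_n|$ for all finite sums. Choose $v_n\in V$ with $\|v_n-y_n\|\le1/2$. The space $C=\operatorname{span}\{v_n\}$ is isomorphic to an infinite dimensional subspace of $\ell_1$. Schur's theorem gives $0\notin B_C$. Any finitely many functionals vanish at a common unit vector of $C$, so $a(C)=0$. Thus (iii) fails. □

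For reflexive spaces, [18, Theorem 3.6] contains a further equivalent condition:

(R) Every divergent sequence in $C$ has a subsequence $\{x_{n_k}\}$ such that $x_{n_k}/t_k\rightharpoonup v\ne0$ for some $v\in V$ and some $t_k\to\infty$.

**Corollary 3.8.** *In every normed space $V$, condition (R) implies that $C$ is finitely well-positioned. The converse holds for all $C\subseteq V$ if and only if $V$ is reflexive.*

**Proof.** If $x_{n_k}/t_k\rightharpoonup v\ne0$, the numbers $\|x_{n_k}\|/t_k$ are bounded and have positive lower limit. So a further subsequence of the directions has a nonzero weak limit. Hence (R) gives $0\notin B_C$. It also excludes $\ell_1$-systems, since the basis of $\ell_1$ has no weakly convergent subsequence. Theorem 3.1 applies.

If $V$ is reflexive, weak sequential compactness of $B_V$ and $0\notin B_C$ give (R).

Suppose now that all finitely well-positioned sets satisfy (R), and let $\{b_n\}\subseteq B_V$. Choose $y\in V$ and $f\in B_{V^*}$ with $f(y)=\|y\|=2$. The sequence $x_n=n(y+b_n)$ is divergent and satisfies $3f(x_n)\ge\|x_n\|$. By (R), $(n_k/t_k)(y+b_{n_k})\rightharpoonup v\ne0$ along a subsequence. Since $1\le\|y+b_n\|\le3$, we may assume that $n_k/t_k$ has a finite positive limit. Then $\{b_{n_k}\}$ converges weakly in $V$. Thus $B_V$ is weakly sequentially compact. It follows that $V$ is complete and, by the Eberlein–Šmulian theorem, reflexive. □

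## 4. The Number of Pieces

If $s(C)>d>0$, every divergent sequence in $C$ has infinitely many directions in one half-space $\{f\ge d\}$, with $f\in B_{V^*}$. We now consider a finite form of this property.

**Definition 4.1.** Let $p\ge q\ge1$ be integers and $0<d\le1$. A set $A\subseteq S_V$ has *property $(p,q,d)$* if, for every list $u_1,\dots,u_p\in A$ with repetitions allowed, some $f\in B_{V^*}$ satisfies $f(u_i)\ge d$ for at least $q$ indices.

For $c>0$, let $N(A,c)$ be the least number of half-spaces $\{f\ge c\}$, with $f\in B_{V^*}$, that cover $A$. By the pigeonhole principle, $N(A,d)\le p/q$ implies property $(p,q,d)$. We prove an approximate converse.

A Banach space $X$ is *B-convex* if it does not contain the spaces $\ell_1^n$ uniformly. With independent uniform signs $\epsilon_i$, put
$$b_m(X)=\sup_{v_1,\dots,v_m\in B_X}\mathbb E\Big\|\frac1m\sum_{i=1}^m\epsilon_iv_i\Big\|.$$
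We use two classical facts [8, Chapter 13]. If $X$ is B-convex, then so is $X^*$, and $b_m(X)\to0$. If $X$ is not B-convex, then for all $n$ and $d<1$ there are unit vectors $e_1,\dots,e_n$ with
$$\Big\|\sum t_ie_i\Big\|\ge d\sum|t_i|\qquad\text{for all scalars }t_i. \tag{7}$$

**Theorem 4.2.** *Let $V$ be a Banach space and $0<c<d<1$.*

(i) *If $V$ is B-convex, there are an integer $k$ and a constant $M$, depending only on $V$ and $d-c$, with the following property. Whenever $p\ge q\ge2k$ and $A\subseteq S_V$ has property $(p,q,d)$,*
$$N(A,c)\le M\,(p/q)^{q/(q-k)}\log(2p/q). \tag{8}$$
*In particular, an unbounded set $C$ for which some $S_\rho$ has this property is covered by at most this many well-positioned sets.*

(ii) *If $V$ is not B-convex, then for every $q$ the numbers $N(A,c)$ are unbounded over the finite sets with property $(4q,q,d)$.*

(iii) *If $V$ is infinite dimensional, then for all $p\ge q$ some set with property $(p,q,d)$ satisfies $N(A,c)\ge c^2p/(8q)$.*

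If also $q\ge k\log(p/q)$, the right side of (8) is at most $e^2M(p/q)\log(2p/q)$. In this range (iii) shows that, in infinite dimension, the bound on $N(A,c)$ has the optimal order up to the logarithm.

The proof follows the scheme of Alon and Kleitman [2], which Matoušek [19] applied to classes of finite VC-dimension. Anderson [3] proved a qualitative $(p,q)$-theorem for real-valued classes, so the point of (i) is the nearly linear bound. Exponents of similar form occur in [15] for convex sets in finite dimension. Ivanov [12, 13] proved related dimension-free Helly theorems in Banach spaces.

The following lemma adapts the compression argument of Moran and Yehudayoff [20]; see [9] for real-valued classes. Its last step is Maurey's empirical method.

**Lemma 4.3.** *Let $X$ be a B-convex Banach space and $\varepsilon>0$. There are integers $k,L$ and maps $\Phi_1,\dots,\Phi_L:(B_X)^k\to B_{X^*}$ with the following property. For every nonempty finite $Q\subseteq B_X$ and every $f\in B_{X^*}$, there are $l\le L$ and $\mathbf v\in Q^k$ with $|\Phi_l(\mathbf v)-f|\le\varepsilon$ on $Q$.*

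**Proof.** Put $\eta=\varepsilon/4$ and choose $m$ with $b_m(X),b_m(X^*)\le\eta/8$. Let $\Lambda$ be a finite $\eta$-net of $[-1,1]$. For $\mathbf v\in(B_X)^m$ and $\mathbf y\in\Lambda^m$, fix $g_{\mathbf v,\mathbf y}\in B_{X^*}$ with $|g_{\mathbf v,\mathbf y}(v_i)-y_i|\le\eta$ for all $i$. If there is no such functional, put $g_{\mathbf v,\mathbf y}=0$.

Given $Q$ and $f$, label each $u\in Q$ by a point of $\Lambda$ within $\eta$ of $f(u)$. For $\mathbf v\in Q^m$, let $g_{\mathbf v}$ be the functional associated with $\mathbf v$ and its labels. Then $|g_{\mathbf v}(v_i)-f(v_i)|\le2\eta$ for all $i$.

Let $\mu$ be a probability on $Q$, and let $v_1,\dots,v_m$ be independent with law $\mu$. The contraction inequality [16, Theorem 4.12] gives
$$\mathbb E\sup_{t\in T}\Big|\sum\epsilon_i|t_i|\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum\epsilon_it_i\Big|$$
for bounded $T\subseteq\mathbb R^m$. Together with symmetrization, it yields
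$$\mathbb E\sup_{h\in2B_{X^*}}\Big(\int|h|\,d\mu-\frac1m\sum_i|h(v_i)|\Big)\le2\,\mathbb E\sup_{h\in2B_{X^*}}\Big|\frac1m\sum_i\epsilon_i|h(v_i)|\Big|\le8b_m(X)\le\eta.$$
Hence some $\mathbf v\in Q^m$ satisfies $\int|g_{\mathbf v}-f|\,d\mu\le3\eta$.

By the finite minimax theorem, there is a probability $\pi$ on $Q^m$ such that $\sum_{\mathbf v}\pi(\mathbf v)|g_{\mathbf v}(u)-f(u)|\le3\eta$ for all $u\in Q$. So $g=\sum_{\mathbf v}\pi(\mathbf v)g_{\mathbf v}$ is within $3\eta$ of $f$ on $Q$. For independent $\mathbf v_1,\dots,\mathbf v_m$ with law $\pi$, symmetrization gives
$$\mathbb E\Big\|\frac1m\sum_jg_{\mathbf v_j}-g\Big\|\le2b_m(X^*)\le\eta.$$
Thus one such average is within $\varepsilon$ of $f$ on $Q$. It is determined by $k=m^2$ points of $Q$ and their labels. Take one map $\Phi_l$ for each of the $L=|\Lambda|^k$ lists of labels. □

**Proof of Theorem 4.2.** (i) By the weak* compactness of the finite powers of $B_{V^*}$, it suffices to treat nonempty finite sets $A$. Put $\varepsilon=(d-c)/3$. Adding dummy variables and repeating maps, we may use the same $k$ and $L$ in Lemma 4.3 for $V$ and for $V^*$.

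Let $\mu$ be a probability on $A$, and put $\gamma=\max_{f\in B_{V^*}}\mu\{f\ge d-\varepsilon\}$. Draw $u_1,\dots,u_p$ independently with law $\mu$. By property $(p,q,d)$ and Lemma 4.3, for every outcome there are a set $J$ of $q$ indices, $j_1,\dots,j_k\in J$ and $l\le L$ such that
$$\Phi_l(u_{j_1},\dots,u_{j_k})(u_j)\ge d-\varepsilon\qquad\text{for all }j\in J.$$
For fixed $J$, $j_1,\dots,j_k$ and $l$, conditioning on $u_{j_1},\dots,u_{j_k}$ shows that this event has probability at most $\gamma^{q-k}$. Therefore $1\le(ep/q)^q\,q^kL\,\gamma^{q-k}$. Since $q\ge2k$ and $q^{1/q}\le2$, we get
$$1/\gamma\le R:=e^24^kL\,(p/q)^{q/(q-k)}.$$
This holds for every $\mu$, and half-spaces have only finitely many traces on $A$. The minimax theorem thus gives a finitely supported probability $\nu$ on $B_{V^*}$ with
$$\nu\{f:f(u)\ge d-\varepsilon\}\ge1/R\qquad\text{for all }u\in A. \tag{9}$$

We now use double sampling, as in Haussler and Welzl [10]. Let $N\ge8R$ be an integer and suppose that $N(A,c)>N$. Draw $f_1,\dots,f_{2N}$ independently with law $\nu$. Let $\mathcal E$ be the event that some $u\in A$ satisfies $f_j(u)<c$ for all $j\le N$, and $f_j(u)\ge d-\varepsilon$ for at least $N/(2R)$ indices $j>N$.

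Given $f_1,\dots,f_N$, some $u$ meets the first requirement. By (9), the number of indices in the second requirement is binomial with mean at least $N/R\ge8$. Chebyshev's inequality gives $\mathbb P(\mathcal E)\ge1/2$.

Next fix the sample and, independently for each $j\le N$, interchange $f_j$ and $f_{N+j}$ with probability $1/2$. This operation preserves the law of the sample. Lemma 4.3 for $V^*$ gives at most $L(2N)^k$ elements $z\in V^{**}$, independent of the interchanges, such that every $u\in A$ is within $\varepsilon$ of one of them on the sample.

Note that $d-\varepsilon=c+2\varepsilon$. If $\mathcal E$ occurs, then for one of these $z$ at least $N/(2R)$ sample terms satisfy $z(f_j)\ge c+\varepsilon$, and all such terms lie in the second half. For fixed $z$, this has probability at most $2^{-N/(2R)}$. Consequently,
$$\tfrac12\le L(2N)^k\,2^{-N/(2R)}.$$
This is false for $N=\lceil M_1R\log(2R)\rceil$, when $M_1$ is large enough in terms of $k$ and $L$. Since $R\le e^24^kL(p/q)^2$, (8) follows. The last assertion follows from Proposition 2.1.

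(ii) Take $e_1,\dots,e_n$ as in (7), and let $A$ consist of the directions of $e_i-e_j$, for $i\ne j$. Given a list of $4q$ ordered pairs $(i,j)$, a random choice shows that there are signs $\sigma_1,\dots,\sigma_n$ with $(\sigma_i,\sigma_j)=(1,-1)$ for at least $q$ terms of the list. By (7) and the Hahn–Banach theorem, some $f\in B_{V^*}$ satisfies $f(e_i)=d\sigma_i$ for all $i$. It is at least $d$ on the corresponding directions. So $A$ has property $(4q,q,d)$.

If the half-spaces $\{f_l\ge c\}$, $l\le N$, cover $A$, the $n$ points $(f_l(e_i))_{l\le N}\in[-1,1]^N$ are $2cd$-separated in the maximum norm. Hence $n\le(1+1/(cd))^N$, and $N\to\infty$ as $n\to\infty$.

(iii) Put $n=\lfloor p/q\rfloor\ge p/(2q)$. By Dvoretzky's theorem, $V$ has an $n$-dimensional subspace that is $2$-isomorphic to $\ell_2^n$. So there are unit vectors $u_1,\dots,u_n$ with $\|\sum_{i\in J}u_i\|\le2\sqrt{|J|}$ for all $J$. Any list of $p$ of them repeats one vector at least $q$ times, so they have property $(p,q,d)$. A half-space $\{f\ge c\}$, with $f\in B_{V^*}$, contains at most $4/c^2$ of them. □

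## 5. Convex Sets

For closed convex sets the number of pieces can be computed. Let
$$L_C=\{y\in V:C+\mathbb Ry\subseteq C\}$$
be the lineality space of $C$. In reflexive spaces, the decomposition below is [18, Proposition 5.2]. The extension is an unbounded counterpart of the theorem of Lin, Lin and Troyanski [17] on denting points, which Daniilidis [6] applied to closed pointed cones.

**Proposition 5.1.** *A nonempty closed convex subset $C$ of a Banach space is finitely well-positioned if and only if $\dim L_C<\infty$ and $C=L_C+C_1$, where $C_1$ is a well-positioned subset of a closed complement of $L_C$. In this case, the least number of well-positioned sets covering $C$ is $\dim L_C+1$.*

**Proof.** The assertions are invariant under translation, so assume $0\in C$. Suppose (2) holds, and put $T=(f_1,\dots,f_k):V\to\mathbb R^k$. With $|\cdot|$ the maximum norm,
$$\|x\|\le|Tx|+m\qquad\text{for all }x\in C. \tag{10}$$
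Thus $T$ is injective on $L_C$, which is therefore finite dimensional. Let $Y$ be a closed complement and $C_1=C\cap Y$. Then $C=L_C+C_1$, and $C_1$ contains no line.

We claim that the closed convex set $Q=\overline{T(C_1)}$ contains no line. Otherwise, as $0\in Q$, it contains $\mathbb Rv$ for some $v\ne0$. Choose $x_n,y_n\in C_1$ with $|Tx_n-nv|\le1$ and $|Ty_n+nv|\le1$. The point $z=(jx_n+ny_j)/(n+j)$ lies in $C_1$, and $|Tz|\le1$. By (10),
$$\Big\|\frac{x_n}{n}+\frac{y_j}{j}\Big\|\le(m+1)\Big(\frac1n+\frac1j\Big)\qquad\text{for all }n,j.$$
Hence $\{x_n/n\}$ is Cauchy. Its limit $h$ satisfies $Th=v$, and $y_j/j\to-h$. Since $C_1$ is closed and convex and contains $0$, it contains the line $\mathbb Rh$. This contradiction proves the claim.

The recession cone of $Q$ is therefore pointed, so some linear form $\varphi$ exceeds $1$ on all its unit vectors. Limits of directions of divergent sequences in $Q$ belong to this cone. By compactness, $\varphi(y)\ge|y|$ for all $y\in Q$ of large norm. Together with (10), this gives a constant $m'$ such that $f=\varphi\circ T$ satisfies $f(x)\ge\|x\|-m'$ on $C_1$. So $C_1$ is well-positioned.

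Conversely, suppose $C=L_C+C_1$ as in the statement, with $f\ge\|\cdot\|-m'$ on $C_1$. Put $r=\dim L_C$. Large multiples of the $r$ coordinate functionals of $L_C$, and of minus their sum, give $g_0,\dots,g_r$ with $\max_i g_i\ge\|\cdot\|$ on $L_C$. The $r+1$ functionals $l+y\mapsto g_i(l)+f(y)$ on $L_C\oplus Y$ satisfy (2).

Finally, let $r\ge1$ and take any $f_1,\dots,f_r\in V^*$. The induced map $L_C\to\mathbb R^r$ is either noninjective or surjective. In both cases there is $0\ne l\in L_C$ with $f_i(l)\le0$ for all $i$. Then (2) fails on the ray $\mathbb R_+l\subseteq C$. So $r$ sets do not suffice. □

Adly, Ernst and Théra [1, Proposition 2.1] proved that a nonempty closed convex subset of a reflexive space is well-positioned if and only if $L_C=\{0\}$ and $0\notin B_C$. In arbitrary Banach spaces their criterion takes the following form.

**Corollary 5.2.** *A nonempty closed convex subset $C$ of a Banach space $V$ is well-positioned if and only if $L_C=\{0\}$, $0\notin B_C$, and $C$ contains no weakly null $\ell_1$-system. The last condition can be omitted for all such sets if and only if $V$ contains no isomorphic copy of $\ell_1$.*

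**Proof.** The first assertion follows from Theorem 3.1 and Proposition 5.1. If $V$ contains no copy of $\ell_1$, there are no $\ell_1$-systems.

Otherwise, let $C$ be the image of $\{x\in\ell_1:\|x\|_\infty\le1\}$ under an isomorphic embedding into $V$. This set is closed and convex, and it contains no line. By Schur's theorem, $0\notin B_C$. It is also symmetric and unbounded. If it were well-positioned, adding the inequalities $f(\pm x)\ge\|x\|-m$ would show that it is bounded. □
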